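\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tp}{^\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact Criterion for Semidefinite Approximation of\\ Symplectic Eigenvalue Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energies, entropies and entanglement measures of bosonic systems are given by functions $\sum_j\phi(d_j(A))$ of the symplectic eigenvalues of a symmetric positive-definite (SPD) matrix. When $\phi$ is concave and nondecreasing, such a function is concave in $A$. We determine when it can be approximated by semidefinite programs, uniformly over the non-compact set of matrices with symplectic spectrum in a given compact interval. For $\phi$ defined on $(0,\infty)$, this is possible in all dimensions if and only if $\phi-b\log$ is Lipschitz with constant $\phi'(\infty)$ for some $b\ge0$. Otherwise, every semidefinite program, of any size, has an error proportional to the dimension. A companion criterion covers sublinear functions on a half-line. Thus all R\'enyi entropies of Gaussian states can be approximated, while among the concave power means only the minimum, the geometric mean and the arithmetic mean can. It also follows that the convex function $\tr(K^{-1}M^{-1})$ has no semidefinite representation. The obstruction comes from pseudo-solutions of the quadratic trace-penalty model.
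\end{abstract}

\section{Introduction}
For a positive integer $k$, let
\[
J_k=\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix},
\]
and write $J=J_n$. The matrices $S\in\R^{2n\times2n}$ with $S\tp JS=J$ form the symplectic group $\mathrm{Sp}(2n)$. By Williamson's theorem \cite{Wil}, the orbit
\[
\cO(A):=\{S\tp AS \mid S\in \mathrm{Sp}(2n)\}
\]
of an SPD matrix $A$ contains exactly one matrix $\Diag(d_1,\dots,d_n,d_1,\dots,d_n)$ with $0<d_1\le\dots\le d_n$. The numbers $d_j=d_j(A)$ are the symplectic eigenvalues of $A$.

In applications they usually enter through a \emph{trace function}
\begin{equation}\label{eq:Phi}
\Phi(A):=\sum_{j=1}^n\phi(d_j(A)).
\end{equation}
Examples are the ground energy of a quadratic bosonic Hamiltonian, and the entropies and logarithmic negativity of a Gaussian state \cite{Wee}.

\subsection{Solving symplectic eigenvalue problems through convex optimization}
The trace minimization theorem \cite{Hir,BJ} states that
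\begin{equation}\label{COP}\tag{COP}
\sigma_p(A):=d_1+\dots+d_p=\min\left\{\tfrac12\tr(X\tp AX)\ \middle|\ X\in\R^{2n\times2p},\ X\tp J_nX=J_p\right\}.
\end{equation}
This problem is solved by Riemannian optimization in \cite{SAGS}. Wang, Xiao and Liu \cite{WXL} showed that, although its feasible set is not compact, the model
\begin{equation}\label{TPM}\tag{TPM}
\min_X\ f_\beta(X):=\tfrac12\tr(X\tp AX)+\tfrac\beta4\|X\tp J_nX-J_p\|_F^2
\end{equation}
recovers the same eigenspace when $\beta>d_p$. Both formulations are nonconvex and treat $A$ as fixed data. To use a function of symplectic eigenvalues inside a larger convex model, one would like to express it by a semidefinite program (SDP).

A \emph{spectrahedral shadow} is a set $\{x\mid \exists y:\ L(x,y)\succeq0\}$, where $L$ is an affine map into the symmetric matrices of some finite order. A function $h$ is \emph{semidefinite representable} (SDR) if $h(A)=\sup\{t\mid (A,t)\in\mathcal H\}$ for a spectrahedral shadow $\mathcal H$. Three basic functions are SDR:
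\begin{equation}\label{eq:three}
\begin{gathered}
d_1(A)=\max\{t\mid A+\ii tJ\succeq0\},\qquad (d_1\cdots d_n)^{1/n}=(\det A)^{1/2n},\\
\sigma_n(A)=\max\{\tfrac12\tr(J\tp\Omega)\mid \Omega=-\Omega\tp,\ A+\ii\Omega\succeq0\}.
\end{gathered}
\end{equation}
For the determinant, see \cite{BTN}. To verify the last formula, take $A$ in Williamson form. Then $\Omega=AJ$ attains $\sigma_n(A)$, and pairing the constraint with $I-\ii J\succeq0$ gives the upper bound.

For standard eigenvalues, every SDR symmetric function of the spectrum is an SDR function of the matrix \cite{BTN}; see \cite{SS,KS} for related results on compact group actions. With Scheiderer's theorem on planar convex sets \cite{Sch1}, this covers the trace functions of all concave semialgebraic $\phi$. Representations and efficient approximations of further matrix functions are given in \cite{FS,FSP}. The mere existence of an approximation is never in doubt there. The matrices with spectrum in a compact interval form a compact set, so finitely many tangent planes suffice.

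On the negative side, Scheiderer \cite{Sch2} found the first convex semialgebraic sets that are not spectrahedral shadows. Later examples include separable states \cite{Faw}, copositive cones \cite{BKT} and, in a recent preprint, hyperbolicity cones \cite{OAI}. These results concern exact representations. For symplectic eigenvalues even approximation is in question, because a single orbit is already unbounded.

\subsection{Contributions}
Throughout, $c\ge0$ and $\phi:(c,\infty)\to\R$ is concave and nondecreasing. We write $\phi'$ for its right derivative and put $a:=\lim_{t\to\infty}\phi'(t)$. For a compact interval $\cI\subset(c,\infty)$, let $\mathcal P_n(\cI)$ be the set of SPD matrices of order $2n$ with all symplectic eigenvalues in $\cI$. The best error of a semidefinite model is
\[
e_n(\phi,\cI):=\inf_{h\ \mathrm{SDR}}\ \sup_{A\in\mathcal P_n(\cI)}|h(A)-\Phi(A)|.
\]
Neither a size bound nor any symmetry is imposed on $h$.

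\begin{theorem}\label{thm:main}
Assume that $c=0$ or $a=0$, and consider the condition
\begin{equation}\label{C}\tag{C}
\text{there is } b\ge0 \text{ such that }\quad |t\phi'(t)-b|\le at+c\,\phi'(t)\quad\text{for all }t>c.
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{C} holds, then $e_n(\phi,\cI)=0$ for all $n$ and $\cI$. The approximations can be chosen as global lower bounds of $\Phi$.
\item[(ii)] If \eqref{C} fails, then there are $\cI$, $\eta>0$ and $n_0$ such that $e_n(\phi,\cI)\ge\eta n$ for all $n\ge n_0$.
\end{enumerate}
\end{theorem}

The case $c=0$ covers every such trace function defined on all SPD matrices. There \eqref{C} says that $\phi-b\log$ is $a$-Lipschitz. The case $a=0$ includes the entropies, for which $c$ is the bound set by the uncertainty principle. There \eqref{C} reads $b/(t+c)\le\phi'(t)\le b/(t-c)$. The order $n$ in (ii) is the worst possible, since a constant $h$ achieves it.

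The same argument identifies the best semidefinite bound for \eqref{COP} when few eigenvalues are wanted.

\begin{theorem}\label{thm:cop}
Let $n\ge2p+2$, and let $h$ be an SDR function with $h\le\sigma_p$ on the SPD matrices. Then every SPD matrix $A$ satisfies
\[
\inf_{S\in\mathrm{Sp}(2n)}h(S\tp AS)\le p\,d_1(A).
\]
\end{theorem}

Equality holds for $h=p\,d_1$. Since $\min f_\beta\le\sigma_p$, the theorem also limits all semidefinite relaxations of \eqref{TPM}.

Our negative results use the principle of Bodirsky, Kummer and Thom \cite{BKT} that completely positive maps on real closed fields preserve spectrahedral shadows. They also use Taylor expansion at a generic point, an idea from \cite{Sch2,Faw}. We combine the two along unipotent subgroups of $\mathrm{Sp}(2n)$, where the penalty term of \eqref{TPM} appears. Our positive result joins a two-sided relaxation, like that of Anstreicher and Wolkowicz \cite{AW} for orthogonal matrices, to the triangular factor used in \cite{BTN} for the determinant. The two arguments meet exactly at \eqref{C}.

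\subsection{Organization}
Section~\ref{sec:neg} proves Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:cop}. Section~\ref{sec:pos} constructs the approximations of Theorem~\ref{thm:main}(i). Section~\ref{sec:ex} applies the criterion, and Section~\ref{sec:con} concludes.

\section{Necessity of the Criterion}\label{sec:neg}
We first show that a spectrahedral shadow containing an orbit is closed, up to symplectic congruence, under certain formal averages. We then construct such an average from the penalty term of \eqref{TPM} and compute its effect on the symplectic spectrum.

\subsection{Preliminaries and Notations}
For $x\in\R^n$, let $D_x:=\Diag(x,x)$. The nuclear norm is denoted by $\|\cdot\|_*$. We use the following standard facts.
\begin{enumerate}
\item[(P1)] If $A\succ0$ and $w\in\R^n_+$ has decreasing rearrangement $w^\downarrow$, then $\frac12\tr(AD_w)\ge\sum_jw_j^\downarrow d_j(A)$. This follows from \eqref{COP} by summation by parts.
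\item[(P2)] For invertible $Z$, the singular values of $ZJZ\tp$ are the numbers $d_j(Z\tp Z)$, each taken twice \cite{BJ}. Hence the $d_j$ are continuous and $\prod_jd_j(A)=(\det A)^{1/2}$. For $t>0$, we have $A+\ii tJ\succeq0$ if and only if $A\succ0$ and $d_1(A)\ge t$.
\item[(P3)] The $\ell_1$-distance between the ordered singular values of $X$ and $Y$ is at most $\|X-Y\|_*$ \cite{Mir}.
\item[(P4)] The Puiseux series over a real closed field form a real closed field, in which a series has the sign of its lowest coefficient. A first-order statement about ordered fields with real parameters holds over $\R$ if and only if it holds over a given real closed extension (Tarski's principle). See \cite[Chapter 2]{BPR}.
\end{enumerate}

\begin{lemma}\label{lem:concave}
On the convex set $\{A\succ0\mid d_1(A)>c\}$, the function $\Phi$ is concave and nondecreasing with respect to $\succeq$.
\end{lemma}
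\begin{proof}
Let $m_j(A):=(A_{jj}+A_{n+j,n+j})/2$, so that $m_j\ge d_1(A)$ by \eqref{COP}. Relabel the coordinates so that $m_1\le\dots\le m_n$, and put $w_j=\phi'(m_j)$. Concavity and (P1) give
\[
\Phi(A)\le\sum_j\phi(m_j)+\sum_jw_j(d_j-m_j)\le\sum_j\phi(m_j).
\]
Thus $\Phi(A)=\min_{S\in\mathrm{Sp}(2n)}\sum_j\phi(m_j(S\tp AS))$, which is a minimum of concave nondecreasing functions.
\end{proof}

Let $u$ be a finite tuple of variables. A \emph{pseudo-expectation} is a linear map $E:\R[u]\to\R$ with $E[1]=1$ and $E[P^2]>0$ for all $P\ne0$. It need not come from a measure \cite{BCJ}. We apply it to matrices entrywise.

A symplectic matrix $g$ over $\R[u]$ is called \emph{contractible} if there is a diagonal symplectic matrix $\Delta$, whose diagonal entries are integer powers of a new variable $\tau$, such that $\Delta g\Delta^{-1}-I$ has entries in $\tau\R[u,\tau]$. Direct sums of contractible matrices are contractible.

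\subsection{Averaging over a Non-Compact Orbit}

\begin{proposition}\label{prop:avg}
Let $A\succ0$, let $g$ be contractible, and let $E$ be a pseudo-expectation. Put $\tilde A:=E[g\tp Ag]$. Then every spectrahedral shadow that contains $\cO(A)$ meets $\cO(\tilde A)$. In particular, $\tilde A\succ0$, $d_1(\tilde A)\ge d_1(A)$, and every SDR function $h$ satisfies
\begin{equation}\label{eq:infsup}
\inf_{\cO(A)}h\le\sup_{\cO(\tilde A)}h.
\end{equation}
\end{proposition}

\begin{proof}
Let $V$ be a symmetric matrix of order $2n$ whose upper triangular entries $v$ are independent variables. Let $\K$ be the real closure of $\R(v)$ for some ordering. The derivations $\partial/\partial v_{ij}$ extend uniquely to the algebraic extension $\K$, and by uniqueness they still commute. Put
\[
\F:=\bigcup_{k\ge1}\K((\tau^{1/k})),\qquad \mathcal R:=\bigcup_{k\ge1}\K[u]((\tau^{1/k})).
\]
The field $\F$ is real closed by (P4), and it is a subring of $\mathcal R$.

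We first construct a symplectic matrix $S$ over $\F$ and an $\R$-algebra homomorphism $\Theta:\F\to\mathcal R$ such that
\begin{equation}\label{eq:theta}
\Theta(S)=gS.
\end{equation}
The Cayley transform $G:=(I-JV)^{-1}(I+JV)$ is symplectic, and $G+I=2(I-JV)^{-1}$ is invertible. The matrix $G':=\Delta g\Delta^{-1}G$ is symplectic over $\K[u][[\tau]]$ and equals $G$ modulo $\tau$. Hence $G'+I$ is invertible over this ring. The matrix
\[
V':=J^{-1}(G'-I)(G'+I)^{-1}
\]
is therefore symmetric, equals $V$ modulo $\tau$, and has Cayley transform $G'$. Let $v'$ be its upper triangular entries, and define
\[
\Theta(f):=\sum_\alpha\frac{\partial^\alpha f}{\alpha!}\,(v'-v)^\alpha\in\K[u][[\tau]],\qquad f\in\K.
\]
The sum converges $\tau$-adically. By Leibniz' rule, $\Theta$ is an $\R$-algebra homomorphism. It extends to $\F$ by $\Theta(\sum_rf_r\tau^r):=\sum_r\Theta(f_r)\tau^r$. Since $\Theta(V)=V'$, we have $\Theta(G)=G'$. Hence $S:=\Delta^{-1}G$ satisfies \eqref{eq:theta}.

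Next, extend $E$ to $\K[u]$ by $\K$-linearity, and then coefficientwise to an $\F$-linear map $E:\mathcal R\to\F$. A real positive definite matrix stays positive definite over $\K$, so $E[P_0^2]>0$ for $0\ne P_0\in\K[u]$. If $0\neq P\in\mathcal R$ has lowest coefficient $P_0$, then $E[P^2]$ has lowest coefficient $E[P_0^2]$. Thus $E[P^2]\ge0$ for all $P\in\mathcal R$.

Now suppose that $\{B\mid\exists y:\ L(B,y)\succeq0\}$ contains $\cO(A)$. By Tarski's principle, there are a vector $y$ and a matrix $C$ over $\F$ with $L(S\tp AS,y)=C\tp C$. Apply the unital $\R$-linear map $E\circ\Theta$ to this identity. By \eqref{eq:theta},
\[
L\big(S\tp\tilde AS,\ E[\Theta(y)]\big)=E\big[\Theta(C)\tp\Theta(C)\big].
\]
The right-hand side is positive semidefinite over $\F$, because its quadratic form at a vector $z$ equals $\sum_iE[(\Theta(C)z)_i^2]$. So over $\F$ there are a symplectic $S$ and a vector $y'$ with $L(S\tp\tilde AS,y')\succeq0$. By Tarski's principle the same holds over $\R$, which is the first claim.

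Applying it to the invariant set $\{B\mid B+\ii d_1(A)J\succeq0\}$ gives $\tilde A\succ0$ and $d_1(\tilde A)\ge d_1(A)$. Finally, let $\mathcal H$ represent $h$ and let $r<\inf_{\cO(A)}h$. The shadow $\{B\mid\exists t\ge r:\ (B,t)\in\mathcal H\}$ contains $\cO(A)$, so it meets $\cO(\tilde A)$. This proves \eqref{eq:infsup}.
\end{proof}

\subsection{Pseudo-Solutions of the Penalty Model}
Let $Z$ be a $4\times m$ matrix of variables. Since $Z\tp J_2Z$ has rank at most four, the penalty $\|Z\tp J_2Z-\Omega\|_F^2$ is bounded away from zero whenever $\Omega$ has larger rank. Nevertheless, a pseudo-expectation can make it arbitrarily small while keeping control of the second moments of $Z$.

\begin{lemma}\label{lem:pseudo}
Let $m\ge2$, $Z_1,\dots,Z_k\in\R^{4\times m}$ and $\Omega:=\sum_lZ_l\tp J_2Z_l$. Put $\omega_{ij}:=(Z\tp J_2Z)_{ij}$ for $i<j$. For every $\varepsilon>0$ there is a pseudo-expectation $E_\varepsilon$ on $\R[Z]$ with the following properties.
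\begin{enumerate}
\item[(a)] It vanishes on forms of odd degree.
\item[(b)] $E_\varepsilon[Q]=\sum_lQ(Z_l)+\varepsilon\,\tr Q$ for every quadratic form $Q$. In particular, $E_\varepsilon[\omega_{ij}]=\Omega_{ij}$.
\item[(c)] $E_\varepsilon[(\omega_{ij}-\Omega_{ij})(\omega_{i'j'}-\Omega_{i'j'})]$ equals $\varepsilon$ if $(i,j)=(i',j')$, and $0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the span of the $\omega_{ij}$. We need two observations.

First, the quadratic monomials in the $\omega_{ij}$ are linearly independent. Indeed, a relation among them is a quadratic form on skew-symmetric matrices that vanishes on every $Z\tp J_2Z$. It then vanishes on all skew-symmetric matrices with at most two nonzero entries above the diagonal, so it is zero.

Second, a quadratic form $Q$ that vanishes whenever $Z\tp J_2Z=0$ lies in $\mathcal W$. Write $Q=\sum_{i\le j}z_i\tp Q_{ij}z_j$ in the columns of $Z$. Matrices with one nonzero column show that the terms with $i=j$ vanish. Matrices with two nonzero columns show that $x\tp Q_{ij}y=0$ whenever $x\tp J_2y=0$. Thus $Q_{ij}y$ is a multiple of $J_2y$ for every $y$, and $Q_{ij}$ is a multiple of $J_2$. By finite dimensionality, there are finitely many $Y_r$ with $Y_r\tp J_2Y_r=0$ such that $\mathcal W=\{Q\mid Q(Y_r)=0\text{ for all }r\}$.

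Set $E_\varepsilon[1]=1$, and use (a) and (b) as definitions. By the first observation, there is a linear functional $\lambda$ on quartic forms for which (c) holds. Property (c) is unchanged if on quartic forms we take
\[
E_\varepsilon[P]:=\lambda(P)+N\sum_rP(Y_r),\qquad N>0.
\]
For quadratic forms $Q$ we then have
\[
E_\varepsilon[Q^2]-E_\varepsilon[Q]^2=\big(\lambda(Q^2)-E_\varepsilon[Q]^2\big)+N\sum_rQ(Y_r)^2.
\]
The first term is positive definite on $\mathcal W$ by (c). The second is positive semidefinite with kernel $\mathcal W$. So the sum is positive definite for large $N$. For a constant $\alpha$ and a linear form $\ell$,
\[
E_\varepsilon[(\alpha+\ell+Q)^2]=(\alpha+E_\varepsilon[Q])^2+E_\varepsilon[\ell^2]+\big(E_\varepsilon[Q^2]-E_\varepsilon[Q]^2\big).
\]
Hence the moment matrix is positive definite on polynomials of degree at most two.

Suppose that it is positive definite up to degree $j\ge2$. On forms of degree $2j+2$, define $E_\varepsilon$ as $N_j$ times the standard Gaussian expectation. In the moment matrix up to degree $j+1$, this choice affects only the last diagonal block, which is $N_j$ times a positive definite matrix. By the Schur complement, the whole matrix is positive definite for large $N_j$. Induction completes the proof.
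\end{proof}

\subsection{Effect on the Symplectic Spectrum}
For $s,t,\delta>0$ and $\theta\geq0$, put $\mu=(s+t)/2$, $\nu=(s-t)/2$ and
\[
s(\theta),\,t(\theta):=\sqrt{\mu^2(1+\theta^2)+2\mu(\nu+\delta)\theta}\ \pm(\nu+\mu\theta),
\]
where $s(\theta)$ takes the plus sign. Expanding at $\theta=0$ and at $\theta=\infty$ gives
\begin{equation}\label{eq:exp}
s(\theta)=s+(s+\delta)\theta+O(\theta^2),\qquad t(\theta)=t-(t-\delta)\theta+O(\theta^2),\qquad \lim_{\theta\to\infty}t(\theta)=\delta.
\end{equation}

\begin{proposition}\label{prop:move}
Let $k\ge1$, $n\ge2k+2$ and $\theta>0$. List the symplectic eigenvalues of $A\succ0$, in any order, as
\[
\delta,\ \delta',\ s_1,t_1,\dots,s_k,t_k,\ r_1,\dots,r_{n-2k-2}.
\]
There are a contractible $g$, a matrix $A_0\in\cO(A)$ and pseudo-expectations $E_\varepsilon$ such that, as $\varepsilon\to0$, the symplectic spectrum of $A_\varepsilon:=E_\varepsilon[g\tp A_0g]$ converges to
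\[
\delta+\theta\sum_{l=1}^k(s_l+t_l),\ \ \delta',\ \ s_1(\theta),t_1(\theta),\dots,s_k(\theta),t_k(\theta),\ \ r_1,\dots,r_{n-2k-2}.
\]
\end{proposition}

\begin{proof}
We begin with a two-mode computation. For $q,y\in\R^2$, a positive definite form
\begin{equation}\label{eq:two}
\alpha|q|^2+2\nu\,q\tp J_1y+\gamma|y|^2\quad\text{has symplectic eigenvalues}\quad\sqrt{\alpha\gamma}\pm\nu.
\end{equation}
Indeed, a symplectic scaling replaces both $\alpha$ and $\gamma$ by $\sqrt{\alpha\gamma}$. The matrix of the form then commutes with $J_2$, so its symplectic eigenvalues are its standard ones.

Let $m=n-2$. Order the coordinates as $(q,x,y)\in\R^m\times\R^4\times\R^m$, so that the symplectic form is $q\tp y'-y\tp q'+x\tp J_2x'$. For $Z\in\R^{4\times m}$, define
\[
\Xi(Z):=\begin{bmatrix}0&Z\tp J_2&0\\0&0&Z\\0&0&0\end{bmatrix},\qquad
g(Z):=\exp\Xi(Z)=\begin{bmatrix}I&Z\tp J_2&\frac12Z\tp J_2Z\\0&I&Z\\0&0&I\end{bmatrix}.
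\]
Substitution shows that $g(Z)$ preserves the symplectic form. With $\Delta=\Diag(\tau I,I,\tau^{-1}I)$ we have $\Delta g(Z)\Delta^{-1}=g(\tau Z)$, so $g$ is contractible.

For $l\le k$, let $q^{(l)}=(q_{2l-1},q_{2l})$ and $y^{(l)}=(y_{2l-1},y_{2l})$. Put $\mu_l=(s_l+t_l)/2$ and $\nu_l=(s_l-t_l)/2$. Let $A_0$ be the matrix of the form
\begin{multline*}
\delta(x_1^2+x_3^2)+\delta'(x_2^2+x_4^2)
+\sum_{l}\Big(\mu_l|q^{(l)}|^2+2\nu_l\,{q^{(l)}}\tp J_1y^{(l)}+\mu_l|y^{(l)}|^2\Big)\\
+\sum_ir_i\big(q_{2k+i}^2+y_{2k+i}^2\big).
\end{multline*}
By \eqref{eq:two}, $A_0\in\cO(A)$.

Let $Z_l$ have $\sqrt{2\theta}\,e_1$ in column $2l-1$, $\sqrt{2\theta}\,e_3$ in column $2l$, and zeros elsewhere. Then $\Omega=2\theta\,(J_1\oplus\dots\oplus J_1\oplus0)$. Take $E_\varepsilon$ from Lemma~\ref{lem:pseudo}. Let $T$ be the map $(q,x,y)\mapsto(q+\frac12\Omega y,x,y)$. The matrix $g(Z)-T-\Xi(Z)$ has the single nonzero block $\frac12(Z\tp J_2Z-\Omega)$. Hence (a)--(c) give
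\[
\lim_{\varepsilon\to0}A_\varepsilon=T\tp A_0T+\sum_l\Xi(Z_l)\tp A_0\,\Xi(Z_l).
\]
The $l$-th term of the sum is the form $2\theta\mu_l(x_1^2+x_3^2)+2\theta\delta|y^{(l)}|^2$. The map $T$ replaces $q^{(l)}$ by $q^{(l)}+\theta J_1y^{(l)}$. So the limit has the same block structure as $A_0$. The coefficient of $x_1^2+x_3^2$ becomes $\delta+\theta\sum_l(s_l+t_l)$, and the $l$-th two-mode block becomes
\[
\mu_l|q^{(l)}|^2+2(\nu_l+\mu_l\theta)\,{q^{(l)}}\tp J_1y^{(l)}+\big(\mu_l(1+\theta^2)+2(\nu_l+\delta)\theta\big)|y^{(l)}|^2.
\]
The other blocks are unchanged. Now apply \eqref{eq:two} and continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Condition \eqref{C} requires
\[
(t-c)\phi'(t)-at\le b\le(s+c)\phi'(s)+as\qquad\text{for all }s,t>c.
\]
The infimum of the right-hand side is nonnegative. So if \eqref{C} fails, the left-hand side exceeds the right-hand side for some $s$ and $t$. For $\delta>c$ close to $c$, we obtain
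\[
(s+\delta)\phi'(s)-(t-\delta)\phi'(t)+a(s+t)<0.
\]
By concavity and \eqref{eq:exp}, there is $\theta>0$ with
\begin{equation}\label{eq:loss}
\phi(s(\theta))+\phi(t(\theta))-\phi(s)-\phi(t)+a\theta(s+t)<0.
\end{equation}
Apply Proposition~\ref{prop:move} in dimension $n_0=2k+2$, with $\delta'=\delta$ and $(s_l,t_l)=(s,t)$ for all $l$. As $\varepsilon\to0$, the quantity $(\Phi(A_\varepsilon)-\Phi(A_0))/k$ tends to
\[
\phi(s(\theta))+\phi(t(\theta))-\phi(s)-\phi(t)+\frac{\phi(\delta+k\theta(s+t))-\phi(\delta)}{k}.
\]
As $k\to\infty$, this tends to the left-hand side of \eqref{eq:loss}. We may therefore fix $k$ and $\varepsilon$ with $\gamma:=\Phi(A_0)-\Phi(A_\varepsilon)>0$. Let $\cI\subset(c,\infty)$ be a compact interval containing the symplectic spectra of $A_0$ and $A_\varepsilon$.

For $n\ge n_0$, let $N=\lfloor n/n_0\rfloor$. Let $B$ be the symplectic direct sum of $N$ copies of $A_0$ and a block $\delta I$, of total order $2n$. Define $\tilde B$ in the same way from $A_\varepsilon$. Proposition~\ref{prop:avg}, applied to $g\oplus\dots\oplus g\oplus I$, gives
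\begin{equation}\label{eq:pair}
\inf_{\cO(B)}h\le\sup_{\cO(\tilde B)}h\quad\text{for every SDR }h,\qquad\text{while}\quad\Phi(B)-\Phi(\tilde B)=N\gamma.
\end{equation}
Both orbits lie in $\mathcal P_n(\cI)$, and $\Phi$ is constant on each. Hence $e_n(\phi,\cI)\ge N\gamma/2\ge\gamma n/(4n_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cop}]
Apply Proposition~\ref{prop:move} with $k=p$ and $\delta=d_1(A)$. By \eqref{eq:infsup}, $\inf_{\cO(A)}h\le\sigma_p(A_\varepsilon)$. Letting $\varepsilon\to0$ gives $\inf_{\cO(A)}h\le\sum_{l=1}^pt_l(\theta)$. By \eqref{eq:exp}, the right-hand side tends to $p\,d_1(A)$ as $\theta\to\infty$.
\end{proof}

\section{Approximation Framework}\label{sec:pos}
We now show that the obstruction of Section~\ref{sec:neg} is the only one. We split the symplectic group into a triangular factor, which is handled by a semidefinite relaxation, and a compact factor, which is handled by a finite cover.

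\subsection{A Relaxation of the Triangular Factor}
Let $\mathcal T$ be the linear space of matrices $\left[\begin{smallmatrix}U&M\\0&L\end{smallmatrix}\right]$ with $n\times n$ blocks, where $U$ is upper triangular and $L$ is lower triangular. By the Iwasawa decomposition \cite{BR}, every $S\in\mathrm{Sp}(2n)$ factors as $S=QT$. Here $Q$ is orthogonal and symplectic, and $T\in\mathcal T$ is symplectic with positive diagonal. In particular, $T_{jj}T_{n+j,n+j}=1$.

For $Y=\sum_l\vc(X_l)\vc(X_l)\tp$ with $X_l\in\R^{2n\times2n}$, put
\[
\mathcal L_Y(M):=\sum_lX_l\tp MX_l,\qquad \mathcal L_Y^*(M):=\sum_lX_lMX_l\tp .
\]
Both expressions are linear functions of $Y$. Given $B\succ0$ and $\lambda\ge0$, let $\cK_\lambda(B)$ be the set of symmetric $A$ for which there are $T\in\mathcal T$ and $Y$ with
\begin{equation}\label{eq:sdp}
\begin{gathered}
\begin{bmatrix}\lambda&\vc(T)\tp\\ \vc(T)&Y\end{bmatrix}\succeq0,\qquad
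\begin{bmatrix}T_{jj}&\lambda\\ \lambda&T_{n+j,n+j}\end{bmatrix}\succeq0\quad(1\le j\le n),\\
\mathcal L_Y(J)=\mathcal L_Y^*(J)=\lambda J,\qquad A\succeq\mathcal L_Y(B).
\end{gathered}
\end{equation}
These are linear matrix inequalities in $(A,\lambda,T,Y)$. For $\lambda>0$ we have $\cK_\lambda(B)=\lambda\cK_1(B)$. The set $\cK_0(B)$ is the positive semidefinite cone. Taking $Y=\vc(T)\vc(T)\tp$ shows that
\begin{equation}\label{eq:contain}
A\in\cK_1(B)\quad\text{whenever }A\succeq T\tp BT\text{ for a symplectic }T\in\mathcal T\text{ with positive diagonal.}
\end{equation}

\subsection{Validity of the Relaxation}
In \eqref{eq:sdp}, the matrix $T$ need not be symplectic. The next lemma bounds from below the cost of repairing this defect.

\begin{lemma}\label{lem:repair}
Let $W\succ0$ and let $Z_0$ be invertible. If $\sum_{l\ge0}Z_lJZ_l\tp=W^{1/2}JW^{1/2}$, then
\[
\frac12\sum_{l\ge1}\|Z_l\|_F^2\ge\sum_{j=1}^n\big|d_j(W)-d_j(Z_0\tp Z_0)\big|.
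\]
\end{lemma}
\begin{proof}
Since $\|Z_lJZ_l\tp\|_*\le\|Z_l\|_F^2$, we have $\sum_{l\ge1}\|Z_l\|_F^2\ge\|W^{1/2}JW^{1/2}-Z_0JZ_0\tp\|_*$. The claim follows from (P2) and (P3).
\end{proof}

\begin{proposition}\label{prop:valid}
Assume that $c=0$ or $a=0$, and that \eqref{C} holds. If $d_1(B)>c$ and $A\in\cK_1(B)$, then $A\succ0$, $d_1(A)\ge d_1(B)$ and $\Phi(A)\ge\Phi(B)$.
\end{proposition}

\begin{proof}
By the Schur complement, $Y=\vc(T)\vc(T)\tp+\sum_{l\ge1}\vc(X_l)\vc(X_l)\tp$ for some matrices $X_l$. With $X_0:=T$, the system \eqref{eq:sdp} gives
\begin{equation}\label{eq:kraus}
A\succeq\sum_{l\ge0}X_l\tp BX_l,\qquad\sum_{l\ge0}X_l\tp JX_l=\sum_{l\ge0}X_lJX_l\tp=J,\qquad\det X_0\ge1.
\end{equation}
Therefore $A+\ii d_1(B)J\succeq\sum_lX_l\tp(B+\ii d_1(B)J)X_l\succeq0$, which proves the first two claims.

From now on we use only \eqref{eq:kraus}. Replace each $X_l$ by $S_1X_lS_2$, with fixed symplectic $S_1$ and $S_2$, and transform $A$ and $B$ accordingly. In this way we may assume that $B=D_x$ and $A=D_y$, where $x$ and $y$ are nondecreasing. Put $w_j:=\phi'(y_j)$, so that $w_1\ge\dots\ge w_n\ge a$. Pairing the first relation of \eqref{eq:kraus} with $D_w$ gives
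\begin{equation}\label{eq:paired}
\sum_jw_jy_j\ge\frac12\sum_{l\ge0}\big\|D_x^{1/2}X_lD_w^{1/2}\big\|_F^2 .
\end{equation}

\emph{Case $c=0$.} Let $z_j:=d_j(X_0\tp D_xX_0)$. Since $\det X_0\ge1$, we have $\prod_jz_j\ge\prod_jx_j$. By (P1), the term $l=0$ of \eqref{eq:paired} is at least $\sum_jw_jz_j$. For the other terms, use $D_w\succeq aI$ and Lemma~\ref{lem:repair} with $W=D_x$ and $Z_l=D_x^{1/2}X_l$. We obtain
\[
\sum_jw_j(y_j-z_j)\ge a\sum_j|x_j-z_j|.
\]
Concavity gives $\phi(y_j)\ge\phi(z_j)+w_j(y_j-z_j)$. By \eqref{C}, the function $\phi-b\log$ is $a$-Lipschitz. Hence
\[
\Phi(A)\ge\sum_j\big(\phi(z_j)+a|x_j-z_j|\big)\ge\sum_j\Big(\phi(x_j)+b\log\frac{z_j}{x_j}\Big)\ge\Phi(B).
\]

\emph{Case $a=0$ and $c>0$.} Now $b/(t+c)\le\phi'(t)\le b/(t-c)$. If $b=0$, then $\phi$ is constant. So assume that $b>0$, which implies $w_j>0$. Extend $\phi$ to $t=c$ by its limit, possibly $-\infty$, and define
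\[
\phi^*(z):=\min_{t\ge c}\,\big(tz-\phi(t)\big),\qquad z>0.
\]
The minimum exists because $a=0$. A minimizer $t$ is a supergradient of the concave function $\phi^*$ at $z$. The one-sided optimality conditions give $z\ge b/(t+c)$, and also $z\le b/(t-c)$ if $t>c$. In either case $|t-b/z|\le c$. Thus $\phi^*-b\log$ is $c$-Lipschitz.

Let $z_1\ge\dots\ge z_n$ be the symplectic eigenvalues of $X_0D_wX_0\tp$, so that $\prod_jz_j\ge\prod_jw_j$. By (P1), the term $l=0$ of \eqref{eq:paired} is at least $\sum_jx_jz_j$. For the other terms, use $D_x\succeq cI$ and Lemma~\ref{lem:repair} with $W=D_w$ and $Z_l=D_w^{1/2}X_l\tp$. We obtain
\begin{align*}
\sum_jw_jy_j&\ge\sum_j\big(x_jz_j+c|w_j-z_j|\big)
\ge\sum_j\big(\phi(x_j)+\phi^*(z_j)+c|w_j-z_j|\big)\\
&\ge\sum_j\Big(\phi(x_j)+\phi^*(w_j)+b\log\frac{z_j}{w_j}\Big)\ge\Phi(B)+\sum_j\phi^*(w_j).
\end{align*}
Since $\phi^*(w_j)=w_jy_j-\phi(y_j)$, this is the inequality $\Phi(A)\ge\Phi(B)$.
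\end{proof}

\subsection{Construction of the Approximation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $n$, $\cI$ and $\varepsilon>0$. The set
\[
\mathcal C:=\{Q\tp D_xQ\mid x\in\cI^n,\ Q\text{ orthogonal and symplectic}\}
\]
is compact. For $C\in\mathcal C$, take $B=\rho C$ with $\rho<1$ so close to one that $d_1(B)>c$ and $\Phi(C)<\Phi(B)+\varepsilon$. Then $\{C'\mid C'\succ B,\ \Phi(C')<\Phi(B)+\varepsilon\}$ is an open neighborhood of $C$. Finitely many such neighborhoods, belonging to $B_1,\dots,B_N$, cover $\mathcal C$. Define
\[
h(A):=\sup\Big\{\sum_i\lambda_i\Phi(B_i)\ \Big|\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ A=\sum_iA_i,\ A_i\in\cK_{\lambda_i}(B_i)\Big\}.
\]
By \eqref{eq:sdp}, the function $h$ is SDR.

For any feasible decomposition, $A\succeq\sum_{\lambda_i>0}\lambda_i(A_i/\lambda_i)$ with $A_i/\lambda_i\in\cK_1(B_i)$. Proposition~\ref{prop:valid} and Lemma~\ref{lem:concave} give $d_1(A)>c$ and $\Phi(A)\ge\sum_i\lambda_i\Phi(B_i)$. Thus $h\le\Phi$ on the domain of $\Phi$, and $h=-\infty$ elsewhere.

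Conversely, let $A\in\mathcal P_n(\cI)$. By the Williamson and Iwasawa decompositions, $A=T\tp CT$ with $C\in\mathcal C$ and $T$ as in \eqref{eq:contain}. Choose $i$ with $C\succ B_i$ and $\Phi(C)<\Phi(B_i)+\varepsilon$. Then $A\in\cK_1(B_i)$, and therefore $h(A)\ge\Phi(B_i)>\Phi(A)-\varepsilon$.
\end{proof}

\section{Applications}\label{sec:ex}

\subsection{Exact Representations and Power Means}
For standard eigenvalues, every concave semialgebraic $\phi$ gives an SDR trace function. For symplectic eigenvalues, only the affine ones do.

\begin{corollary}
Let $c=0$. The function $\Phi$ agrees with an SDR function on the SPD matrices for every $n$ if and only if $\phi$ is affine.
\end{corollary}
\begin{proof}
The affine case follows from \eqref{eq:three}. Conversely, Theorem~\ref{thm:main} gives \eqref{C}, so $\phi-b\log$ is bounded near zero. The case $n=1$ shows that $\phi$ is semialgebraic. Near zero, a semialgebraic function is either bounded or grows like a negative power. Hence $b=0$, and \eqref{C} gives $a\le\phi'\le a$.
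\end{proof}

\begin{corollary}\label{cor:mean}
For $r\in[-\infty,1]$, let $M_r(A):=(\frac1n\sum_jd_j(A)^r)^{1/r}$, with the usual limits at $r=0$ and $r=-\infty$. If $r\in\{-\infty,0,1\}$, then $M_r$ is SDR. For every other $r$, there is $\cI$ such that, for all large $n$, the function $M_r$ is not a uniform limit of SDR functions on $\mathcal P_n(\cI)$.
\end{corollary}
\begin{proof}
The three exceptional cases are \eqref{eq:three}. Otherwise take $\phi(t)=t^r/r$. Then $a=c=0$ and $t\phi'(t)$ is not constant, so \eqref{C} fails. Since $M_r$ is a strictly increasing function of $\Phi$, the matrices in \eqref{eq:pair} satisfy $M_r(\tilde B)<M_r(B)$. The claim follows from the first relation in \eqref{eq:pair}.
\end{proof}

\subsection{Trace Functions of Two Matrices}
For SPD matrices $K$ and $M$, consider $F_r(K,M):=\tr\big[(K^{1/2}MK^{1/2})^r\big]$. This function is jointly concave for $0<r\le\frac12$ and jointly convex for $r<0$ \cite{Hiai}. The function $F_{1/2}$ is the fidelity, which is SDR (see \cite{FS}). The convexity of $F_{-1}=\tr(K^{-1}M^{-1})$ goes back to Lieb \cite{Lieb}.

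\begin{corollary}
If $0<r<\frac12$, then $F_r$ is not SDR for matrices of sufficiently large even order. If $r<0$, then the epigraph of $F_r$ on matrices of order $12$ is not a spectrahedral shadow.
\end{corollary}
\begin{proof}
The eigenvalues of $AJ\tp AJ$ are the numbers $d_j(A)^2$, each taken twice. Hence
\[
F_r(A,J\tp AJ)=2\sum_jd_j(A)^{2r}.
\]
The substitution is linear in $A$, so it preserves representability. The first claim follows from Theorem~\ref{thm:main}(ii) with $\phi(t)=t^{2r}$.

For $r<0$, apply Proposition~\ref{prop:move} with $n=6$, $k=2$ and $\delta=1$. Take the other five eigenvalues so large that $\sum_jd_j(A)^{2r}<3/2$. By \eqref{eq:exp}, $\sum_jd_j(A_\varepsilon)^{2r}>3/2$ for large $\theta$ and small $\varepsilon$. So $h=-\sum_jd_j^{2r}$ violates \eqref{eq:infsup}.
\end{proof}

\subsection{Gaussian States}
Normalize covariance matrices so that the vacuum is the identity. The R\'enyi entropy of order $\alpha>0$ of a Gaussian state is the trace function of
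\[
\phi_\alpha(t)=\frac1{\alpha-1}\log\left[\Big(\frac{t+1}2\Big)^\alpha-\Big(\frac{t-1}2\Big)^\alpha\right],\qquad t>1.
\]
The limit $\alpha=1$ is the von Neumann entropy. The logarithmic negativity is $-\Phi$, evaluated at the partially transposed covariance matrix, for $\phi_{\mathrm{neg}}(t)=\min\{0,\log t\}$ on $(0,\infty)$ \cite{Wee}.

\begin{corollary}
Every $\phi_\alpha$ falls under Theorem~\ref{thm:main}(i), whereas $\phi_{\mathrm{neg}}$ falls under Theorem~\ref{thm:main}(ii).
\end{corollary}
\begin{proof}
Up to an additive constant, $\phi_\alpha(t)=(\alpha-1)^{-1}\log\int_{-1}^1(t+u)^{\alpha-1}du$ for $\alpha\neq1$. The integral is log-convex in $t$ for $\alpha<1$ by H\"older's inequality, and log-concave for $\alpha>1$ by Pr\'ekopa's theorem. So $\phi_\alpha$ is concave, and the case $\alpha=1$ follows by a limit. Moreover,
\[
\phi_\alpha'(t)=\frac{\int_{-1}^1(t+u)^{\alpha-2}\,du}{\int_{-1}^1(t+u)^{\alpha-1}\,du}\in\Big[\frac1{t+1},\frac1{t-1}\Big].
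\]
This is \eqref{C} with $a=0$ and $b=c=1$. For $\phi_{\mathrm{neg}}$ we have $a=c=0$, and $t\phi_{\mathrm{neg}}'(t)$ takes both values $1$ and $0$.
\end{proof}

\section{Conclusion}\label{sec:con}
A scalar inequality decides whether a concave trace function of symplectic eigenvalues can be approximated by semidefinite programming. When it holds, the system \eqref{eq:sdp} gives lower bounds of any prescribed accuracy, uniformly over unbounded orbits. When it fails, pseudo-solutions of the trace-penalty model force an error linear in the dimension on every SDP.

Two questions remain. The proof of necessity applies also when $a$ and $c$ are both positive, but we have not proved sufficiency in that case. In addition, the cover of the compact factor may make our programs very large, and it would be useful to know when polynomial size is enough.

\end{document}
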